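# The First-Order Regret of Linear and Convex Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial contextual bandits with actions in $\mathbb R^d$, where the learner competes with an arbitrary finite policy class $\Pi$ and no realizability is assumed. We ask whether the regret can scale with the loss $L^\star$ of the best policy instead of the horizon. Such *first-order* bounds are known at a cost polynomial in the number of actions. We show that the number of actions can be replaced by the dimension. With high probability, our algorithms have regret

$$
O\Big(\sqrt{dL^\star\log|\Pi|}+d\log|\Pi|\Big)
\qquad\text{and}\qquad
\widetilde O\Big(d\sqrt{L^\star\log|\Pi|}+d^2\log|\Pi|\Big)
$$

for linear and for convex losses, respectively. Neither bound depends on the horizon, even logarithmically. The first is optimal up to a factor of $\log d$, and adapting to an unknown $L^\star$ adds only a $\log\log L^\star$ term. The second needs no smoothness or Lipschitz condition, and it implies regret $\widetilde O(d^{3/2}\sqrt{L^\star}+d^3)$ for adversarial bandit convex optimization.

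The proofs reduce first-order regret to a one-round exploration problem whose budget is a fraction of the optimal loss. We solve this problem with a reweighted optimal design for linear losses, and with an extremal Gaussian for convex losses. These results are information-theoretic. For finite action sets we also give a closed-form algorithm with a short analysis.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, chooses an action, and observes the loss of that action only. With $K$ actions and a policy class $\Pi$, Exp4 has regret $O(\sqrt{KT\log|\Pi|})$ after $T$ rounds (Auer et al., 2002). This guarantee is weak when $\Pi$ contains a very good policy, since it allows the learner to lose $\sqrt T$ while that policy loses nothing. A first-order bound replaces $T$ by the cumulative loss $L^\star$ of the best policy.

Such bounds are hard to obtain with contexts. Exploring at a fixed rate costs too much, and the usual remedy of discarding unlikely actions interferes with estimating the losses of policies. Agarwal et al. (2017) posed the question as an open problem. Allen-Zhu et al. (2018) answered it with expected regret $O(\sqrt{KL^\star\log(|\Pi|T)}+K\log(|\Pi|T))$.

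That answer does not cover large or continuous action sets. For worst-case regret, linear or convex structure in the losses allows $K$ to be replaced by a polynomial in the dimension. First-order analogues are known for linear bandits without contexts (Ito et al., 2020), and for contextual problems whose mean loss belongs to a known regression class (Preprint A, 2026). To our knowledge, none was known for general policy classes. For general convex losses with one evaluation per round, we know of none even without contexts.

We show that first-order regret, with polynomial dependence on the dimension, is achievable in both settings.

### 1.1 Summary of contributions

Let $\Lambda=\log(2|\Pi|/\delta)$. The following bounds hold with probability at least $1-\delta$ against an adaptive adversary.

- **Linear losses.** For arbitrary context-dependent action sets in $\mathbb R^d$, we obtain regret $O(\sqrt{dL^\star\Lambda}+d\Lambda)$ when $L^\star$ is known. Otherwise, $\log\log L^\star$ is added to $\Lambda$ (Theorem 4). Appendix C gives a lower bound that matches up to $\log d$.
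- **Convex losses.** For all convex losses with values in $[0,1]$, we obtain regret $\widetilde O(d\sqrt{L^\star\Lambda}+d^2\Lambda)$, hiding logarithms of $d$ and $L^\star$ only. In particular, if some policy has zero loss, the learner's total loss stays bounded forever. Corollary 1 specializes this to bandit convex optimization.
- **Finitely many actions.** A closed-form algorithm tuned with $L^\star$ has regret $2\sqrt{KL^\star\log(|\Pi|^2/\delta)}+K\log(|\Pi|^2/\delta)$ (Theorem 5). This removes the horizon from the bound of Allen-Zhu et al. (2018) and holds with high probability.

The first two algorithms solve a minimax problem in every round, and we do not claim that they are computationally efficient. We also do not prove that the dependence on $d$ is optimal for convex losses.

### 1.2 Technical overview

**Exploration on a relative budget.** Let $g$ be a guess of the loss function, with infimum $\mu$. We look for a distribution $p$ over actions whose loss under $g$ is at most $(1+\varepsilon)\mu$. It must also expose every loss function $f$ that drops noticeably below $\mu$, as measured by $\mathbb E_p(\sqrt f-\sqrt g)^2$. This discrepancy is about $(f-g)^2/\mu$ when both losses are of order $\mu$. Small losses therefore shrink the exploration budget, but make each observation more informative by the same factor. A minimax argument turns such distributions into an algorithm.

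**An extremal Gaussian.** For convex losses, we clip $g$ to a window around $\mu$ and turn it into a bounded function $h$ that vanishes outside the domain. We then choose the Gaussian that maximizes $\mathbb Eh$ times a small power of its volume. Stationarity forces $h$ to have zero average slope, and average curvature about $-1/d$, in every direction.

The clipped version of a competing $f$ increases along all rays toward a point where $f$ is small. If this point is near the Gaussian, the increase conflicts with the zero slope. If it is far away, the monotonicity conflicts with the curvature. Either way, the two clipped functions are about $1/d$ apart. Because they are bounded, no Lipschitz constant or horizon enters the argument.

### 1.3 Related work

**First-order bounds.** Allenberg et al. (2006) treat multi-armed bandits by clipping small probabilities. Foster et al. (2016) study the multiplicative form of regret that we use in Theorem 1. Bubeck and Sellke (2020) develop a scale-sensitive information ratio, and show that Thompson sampling is not first-order for contextual bandits. Ito et al. (2020) obtain a leading term of $\widetilde O(d\sqrt{L^\star})$ for linear bandits with an efficient algorithm. Olkhovskaya et al. (2023) treat losses that are linear in log-concave i.i.d. contexts. Preprint B (2027) addresses oracle efficiency for $K$ actions and i.i.d. data.

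**Regression-based methods.** Under realizability, Foster and Krishnamurthy (2021) derive first-order bounds from a per-round inequality for the triangular discrimination. Their inequality is essentially the $K$-armed case of (2) below. Preprint A (2026) studies large action spaces in that model. Optimal designs reweighted by the gaps appear in Foster et al. (2021) and Zhu et al. (2022), and our linear design is a variant of these constructions.

**Exploration by optimization.** Our reduction follows Lattimore and Szepesvári (2020), Lattimore and György (2021), and the high-probability version of Foster et al. (2022). Erez et al. (2026) apply this method with contexts to bound the sample complexity of sparse rewards. They control differences of means by a variance-sensitive Hellinger inequality, and choose the exploration distribution to cancel the variance of the reference model. We use the same technique in Theorem 2.

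**Bandit convex optimization.** Exploratory distributions for convex functions in general dimension are due to Bubeck and Eldan (2016). Lattimore (2020) improved their construction and obtained regret $\widetilde O(d^{5/2}\sqrt T)$. Gaussian exploration also underlies the Newton method of Fokkema et al. (2024). Our choice of Gaussian resembles the maximal Gaussian measure position of Bobkov (2011). Setting $L^\star=T$ in Corollary 1 gives $\widetilde O(d^{3/2}\sqrt T)$, but our claim of novelty concerns the dependence on $L^\star$, not this special case.

## 2 Problem setup

**Contextual bandits.** Each context $x$ has a known compact action set $\mathcal A_x\subset\mathbb R^d$ and a known class $\mathcal F_x\subseteq[0,1]^{\mathcal A_x}$ of loss functions. The finite class $\Pi$ consists of policies with $\pi(x)\in\mathcal A_x$. In round $t=1,2,\dots$:

- The adversary chooses $x_t$ and $\ell_t\in\mathcal F_{x_t}$ based on the past, and reveals $x_t$.
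- The learner draws $a_t\in\mathcal A_{x_t}$ and observes $\ell_t(a_t)$.

We take the adversary to be a deterministic function of the past, conditioning on its random seed if it has one. Define

$$
\widehat L_T=\sum_{t\le T}\ell_t(a_t),\qquad
L_T(\pi)=\sum_{t\le T}\ell_t(\pi(x_t)),\qquad
L_T^\star=\min_{\pi\in\Pi}L_T(\pi).
$$

The regret is $\widehat L_T-L^\star_T$. Logarithms are natural unless marked otherwise.

**Loss classes.** In the *linear* setting, $\mathcal F_x$ contains all linear functions that map $\mathcal A_x$ into $[0,1]$. In the *convex* setting, $\mathcal A_x$ is convex and $\mathcal F_x$ contains all convex functions from $\mathcal A_x$ to $[0,1]$. Both classes are convex sets, and both are compact in the topology of pointwise convergence.

**Example: finitely many actions.** The $K$-armed problem is the linear setting with $d=K$ and $\mathcal A_x=\{e_1,\dots,e_K\}$.

## 3 Information-theoretic upper bound via relative exploration

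For a distribution $p$ over actions, write

$$
H_p(f,g)=\mathbb E_{a\sim p}\big(\sqrt{f(a)}-\sqrt{g(a)}\big)^2 .
$$

**Definition 1.** Let $\varepsilon\in(0,1/5]$ and $\Gamma\ge1$. A class $\mathcal F\subseteq[0,1]^{\mathcal A}$ is *$(\varepsilon,\Gamma)$-explorable* if, for every $g\in\mathcal F$ with $\mu:=\inf g>0$, there is a distribution $p$ such that

$$
\mathbb E_pg\le(1+\varepsilon)\mu,
\qquad
\mu-f(a)\le\varepsilon\mu+\frac\Gamma\varepsilon H_p(f,g)
\quad\text{for all }f\in\mathcal F,\ a\in\mathcal A.
\tag{1}
$$

**The algorithm.** The learner keeps a fully supported distribution $Q$ over $\Pi$. A *move* is a triple $\sigma=(a,Q^0,Q^1)$ consisting of an action and two fully supported distributions over $\Pi$. Put $\gamma=8\Gamma/\varepsilon$ and define

$$
V_{Q,x}(\sigma;\pi,f)=f(a)-(1+5\varepsilon)f(\pi(x))
+\gamma\left[f(a)\sqrt{\frac{Q(\pi)}{Q^1(\pi)}}+(1-f(a))\sqrt{\frac{Q(\pi)}{Q^0(\pi)}}-1\right].
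$$

> **Algorithm 1: Relative exploration by optimization**
>
> Let $Q_1$ be uniform on $\Pi$. For $t=1,2,\dots$:
> 1. Observe $x_t$. Find a finitely supported distribution over moves such that $\mathbb E_\sigma V_{Q_t,x_t}(\sigma;\pi,f)\le2^{-t}$ for all $\pi\in\Pi$ and $f\in\mathcal F_{x_t}$.
> 2. Draw $(a_t,Q^0,Q^1)$ from this distribution and play $a_t$.
> 3. Draw $y_t\sim\mathrm{Bernoulli}(\ell_t(a_t))$ and set $Q_{t+1}=Q^{y_t}$.

**Guarantee.** The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose that every $\mathcal F_x$ is convex, compact under pointwise convergence, and $(\varepsilon,\Gamma)$-explorable. Then Step 1 is always feasible. With probability at least $1-\delta$, for all $T$ simultaneously,*

$$
\widehat L_T\le(1+7\varepsilon)L_T^\star+\frac{16\,\Gamma\Lambda}{\varepsilon}.
$$

## 4 Exploration for linear and convex losses

It remains to bound $\Gamma$. We fix a context and omit it from the notation.

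**Theorem 2.** *The linear class is $(\varepsilon,9d)$-explorable for every $\varepsilon\in(0,1/5]$.*

*Proof.* By passing to a subspace, assume that $\mathcal A$ spans $\mathbb R^d$. Fix $g$ with minimum $\mu>0$, and put

$$
s(a)=g(a)-(1-\varepsilon)\mu\in[\varepsilon\mu,\,g(a)],
\qquad
v(a)=\frac{a}{\sqrt{s(a)g(a)}} .
$$

Lemma 5 gives a finitely supported distribution $w$ such that $\Sigma=\sum_aw(a)v(a)v(a)^\top$ satisfies $v(a)^\top\Sigma^{-1}v(a)\le d$ for all $a$. Let $p$ put mass $\varepsilon\mu\,w(a)/s(a)\le w(a)$ on each $a$, and the remaining mass on a minimizer of $g$. Since $g-\mu\le s$, we have $\mathbb E_pg\le(1+\varepsilon)\mu$.

Fix $f$ and $a^\star$, and let $\Delta=\mu-f(a^\star)\le\mu$. We may assume $\Delta>\varepsilon\mu$. Then

$$
g(a^\star)-f(a^\star)\ge s(a^\star)
\qquad\text{and}\qquad
\frac{g(a^\star)-f(a^\star)}{g(a^\star)}\ge\frac\Delta\mu .
$$

The coefficients $c(a)=v(a^\star)^\top\Sigma^{-1}v(a)$ satisfy $v(a^\star)=\sum_aw(a)c(a)v(a)$, $\sum_aw(a)c(a)^2\le d$, and $|c(a)|\le d$. By linearity of $g-f$,

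$$
\sqrt{\frac\Delta\mu}\le\frac{g(a^\star)-f(a^\star)}{\sqrt{s(a^\star)g(a^\star)}}
=\sum_aw(a)c(a)\frac{g(a)-f(a)}{\sqrt{s(a)g(a)}} .
$$

Let $r=\sqrt f-\sqrt g$, so that $|g-f|\le2\sqrt g\,|r|+r^2$. Put $y=dH_p(f,g)/(\varepsilon\mu)$, and note that $d\sum_aw(a)r(a)^2/s(a)\le y$. By Cauchy–Schwarz, the term $2\sqrt g\,|r|$ contributes at most $2\sqrt y$ to the sum. Since $s\le g$, the term $r^2$ contributes at most $y$.

Thus $\sqrt{\Delta/\mu}\le2\sqrt y+y$. If $y\le1$, this gives $\Delta/\mu\le9y$. If $y>1$, the same bound follows from $\Delta\le\mu$. Hence $\Delta\le9dH_p(f,g)/\varepsilon$. ∎

For convex losses, the main step is the following lemma. Define

$$
\alpha=\frac1{4d\log(4d)},\qquad b=\sqrt{2\log(50/\alpha)},\qquad
G_d=\Big(\frac{2400\,b}{\alpha}\Big)^2=O\big(d^2\log^3(4d)\big).
$$

**Lemma 1.** *Let $\mathcal A\subset\mathbb R^d$ be compact and convex, with nonempty interior. Let $g:\mathcal A\to[0,1]$ be convex with infimum $\mu$. For $\Delta>0$, put*

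$$
\psi(u)=\min\Big\{1,\max\Big\{0,\frac{\mu+\Delta-u}{2\Delta}\Big\}\Big\}.
$$

*There is a nondegenerate Gaussian measure $\nu$ such that every convex $f:\mathcal A\to[0,1]$ that takes a value at most $\mu-\Delta$ satisfies*

$$
\int_{\mathcal A}\big(\psi(f)-\psi(g)\big)^2\,d\nu\ge\frac1{G_d}.
$$

**Theorem 3.** *The convex class is $(\varepsilon,\,96\lceil\log_2(1/\varepsilon)\rceil G_d)$-explorable for every $\varepsilon\in(0,1/5]$.*

*Proof (sketch).* Apply Lemma 1 at each scale $\Delta_j=2^j\varepsilon\mu$ below $\mu$. Accept a draw $a$ from the $j$th Gaussian with probability $\min\{1,2\Delta_j/(g(a)-\mu)\}$. This limits the excess loss to $2\Delta_j$, while retaining a discrepancy of order $\Delta_j^2/(\mu G_d)$. Mixing the scales with weights proportional to $2^{-j}$ gives (1). Appendix B contains full proofs of both statements. ∎

Theorems 1–3 and a doubling scheme give our main result. It is proved in Appendix B, together with its corollary.

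**Theorem 4.** *Write $L^\star=L_T^\star$ and $\Lambda^\star=\Lambda+\log\log(L^\star+3)$. In each setting there is an algorithm, knowing neither $T$ nor $L^\star$, that satisfies the following with probability at least $1-\delta$, for all $T$:*

$$
\widehat L_T-L^\star=
\begin{cases}
O\big(\sqrt{dL^\star\Lambda^\star}+d\Lambda\big)&\text{for linear losses},\\[3pt]
O\big(\sqrt{G_dL^\star\Lambda^\star\log(L^\star+2)}+G_d\Lambda\big)&\text{for convex losses}.
\end{cases}
$$

*Given a bound $L\ge L^\star$, regret $O(\sqrt{dL\Lambda}+d\Lambda)$ is achievable for linear losses.*

**Corollary 1.** *Consider a fixed action set $\mathcal A$, a known horizon $T$, and $L^\star=\inf_{a\in\mathcal A}\sum_{t\le T}\ell_t(a)$. For convex losses, regret $\widetilde O(d^{3/2}\sqrt{L^\star}+d^3)$ is achievable with probability $1-\delta$, hiding logarithms of $d$, $T$ and $1/\delta$. For linear losses and finite $\mathcal A$, Theorem 4 holds with $|\mathcal A|$ in place of $|\Pi|$.*

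## 5 Algorithmic upper bound via soft thresholding

With $K$ actions, the minimax step can be avoided. We combine an update in the style of Prod (Cesa-Bianchi et al., 2007) with a soft version of the clipping of Allenberg et al. (2006).

> **Algorithm 2: Soft-thresholded Prod**
>
> Fix $\varepsilon\in(0,1)$. Let $\kappa=\varepsilon/K$ and $w_1(\pi)=1/|\Pi|$. For $t=1,2,\dots$:
> 1. Let $q_t(a)$ be the fraction of the total weight on policies with $\pi(x_t)=a$.
> 2. Play $a_t\sim p_t$, where $p_t(a)\propto\max\{q_t(a)-\kappa,0\}$.
> 3. Multiply the weight of each policy with $\pi(x_t)=a_t$ by $1-\kappa\ell_t(a_t)/q_t(a_t)$.

Each round takes $O(|\Pi|+K)$ time. The weights stay positive because $q_t(a_t)>\kappa$.

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*

$$
\widehat L_T\le\frac{L_T^\star}{1-\varepsilon}+\frac{D}{\varepsilon},
\qquad\text{where } D=K\log\frac{|\Pi|^2}{\delta}.
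$$

*If $L>0$ bounds $L_T^\star$, then $\varepsilon=\sqrt D/(\sqrt L+\sqrt D)$ gives regret at most $2\sqrt{LD}+D$.*

*Proof.* Round $t$ multiplies the total weight by exactly $1-\kappa\ell_t(a_t)$. Hence $w_{T+1}(\pi)\le e^{-\kappa\widehat L_T}$ for every $\pi$.

Fix $\pi$ and let $a=\pi(x_t)$. The normalizing constant of $p_t$ is at least $1-\varepsilon$. If $q_t(a)>\kappa$, then conditionally on the past,

$$
\mathbb E_t\frac{w_t(\pi)}{w_{t+1}(\pi)}
=1+p_t(a)\frac{\kappa\ell_t(a)}{q_t(a)-\kappa\ell_t(a)}
\le\exp\Big(\frac{\kappa\ell_t(a)}{1-\varepsilon}\Big).
$$

Otherwise the ratio is $1$, and the bound still holds. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$
w_{T+1}(\pi)\ge\frac{\delta}{|\Pi|^2}\exp\Big(-\frac{\kappa L_T(\pi)}{1-\varepsilon}\Big)
\quad\text{for all }\pi\text{ and }T .
$$

Comparing the two bounds on $w_{T+1}(\pi)$ proves the first claim. The second follows by substitution. ∎

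## Appendix A. Proofs for Section 3

We first show that Step 1 of Algorithm 1 is feasible.

**Lemma 2.** *Under the assumptions of Theorem 1, fix a context $x$, a fully supported $Q$, and $\tau>0$. Some finitely supported distribution over moves satisfies $\mathbb E_\sigma V_{Q,x}(\sigma;\pi,f)\le\tau$ for all $\pi$ and $f$.*

*Proof.* Write $\mathcal F=\mathcal F_x$ and $V=V_{Q,x}$.

*A consequence of explorability.* The triangle inequality in $L^2(p)$ gives

$$
\mathbb E_pf\le(1+\varepsilon)\mathbb E_pg+(1+1/\varepsilon)H_p(f,g).
$$

Suppose $\mu=\inf g>0$ and $p$ satisfies (1). Then $\mu\le(f(a)+\Gamma H_p(f,g)/\varepsilon)/(1-\varepsilon)$. Since $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon\le2$, we obtain

$$
\mathbb E_pf\le(1+5\varepsilon)f(a)+\frac\gamma2H_p(f,g)
\quad\text{for all }f\text{ and }a.
\tag{2}
$$

If $\inf g=0$, a point mass at a near-minimizer of $g$ satisfies (2) up to an arbitrarily small additive error.

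*Exchanging the order of play.* Consider

$$
\mathcal Y=\{(\rho_\pi,\rho_\pi f_\pi)_{\pi\in\Pi}:\ \rho\text{ is a distribution on }\Pi,\ f_\pi\in\mathcal F\}.
$$

This set is convex and compact, because $\mathcal F$ is. For each move $\sigma$, the payoff $\sum_\pi\rho_\pi V(\sigma;\pi,f_\pi)$ is a continuous linear function on $\mathcal Y$. Apply Lemma 4 to $\mathcal Y$ and the finitely supported distributions over moves. It then suffices to find, for each fixed $\rho$ and $(f_\pi)$, a move whose payoff is at most $\tau/2$.

*Responding to a fixed opponent.* Let $g=\sum_\pi Q(\pi)f_\pi\in\mathcal F$, and choose $p$ as in (2). Write $P_u(1)=u$ and $P_u(0)=1-u$. For each action $a$, consider the Bayes updates

$$
Q_a^y(\pi)=Q(\pi)\,\frac{P_{f_\pi(a)}(y)}{P_{g(a)}(y)},
$$

with $Q^y_a=Q$ when the denominator vanishes. Omitting outcomes of probability zero, the bracket in $V((a,Q_a^0,Q_a^1);\pi,f_\pi)$ equals

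$$
\sum_{y\in\{0,1\}}\sqrt{P_{f_\pi(a)}(y)P_{g(a)}(y)}-1
\le-\frac12\big(\sqrt{f_\pi(a)}-\sqrt{g(a)}\big)^2 .
$$

To obtain full support, replace $Q^y_a$ by $(1-\xi)Q^y_a+\xi Q$. This increases the bracket by at most $(1-\xi)^{-1/2}-1$.

Take $\xi$, and the additive error in (2), small enough. Then the average of $V$ over $a\sim p$ is at most $\tau/2$ for every $\pi$. Averaging also over $\pi\sim\rho$ shows that some action $a$ gives the required move. ∎

**Proof of Theorem 1.** Feasibility is Lemma 2. Fix $\pi$, let $\bar\ell_t=\mathbb E_t\ell_t(a_t)$, and define the predictable quantity

$$
u_t=\frac{\bar\ell_t-(1+5\varepsilon)\ell_t(\pi(x_t))-2^{-t}}{\gamma}.
$$

Step 1 with $f=\ell_t$ gives $\mathbb E_t\sqrt{Q_t(\pi)/Q_{t+1}(\pi)}\le1-u_t\le e^{-u_t}$. Therefore

$$
\sqrt{Q_1(\pi)/Q_{T+1}(\pi)}\,\exp\Big(\sum_{t\le T}u_t\Big)
$$

is a nonnegative supermartingale starting at $1$. Its first factor is at least $|\Pi|^{-1/2}$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,

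$$
\sum_{t\le T}\bar\ell_t\le(1+5\varepsilon)L_T^\star+1+\tfrac32\gamma\Lambda
\quad\text{for all }T.
$$

Next, $\mathbb E_te^{\varepsilon\ell_t(a_t)}\le\exp((e^\varepsilon-1)\bar\ell_t)$ and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$. Ville's inequality gives, with probability at least $1-\delta/2$,

$$
\widehat L_T\le(1+\varepsilon)\sum_{t\le T}\bar\ell_t+\frac\Lambda\varepsilon
\quad\text{for all }T.
$$

Combining the two bounds, and using $\varepsilon\le1/5$, $\Gamma\ge1$ and $\Lambda\ge\log2$, proves the theorem. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

Let $h=\psi(g)$ on $\mathcal A$, and $h=0$ elsewhere. Then $0\le h\le1/2$. The set $S=\{h>0\}$ is convex, and $h$ is concave on $S$.

Choose $a_0$ with $g(a_0)<\mu+\Delta/4$, so that $h(a_0)>3/8$. For small $t>0$, the set $S$ contains $(1-t)a_0+t\mathcal A$, so it has nonempty interior. Let $Z\sim N(0,I_d)$, and note that $\alpha d\le1/5$ and $b\ge1$.

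**Step 1: choosing the Gaussian.** For $m\in\mathbb R^d$ and an invertible matrix $B$, define

$$
\Phi(m,B)=|\det B|^\alpha\,\mathbb Eh(m+BZ).
$$

This function is positive and continuous. Bounds on Gaussian densities give

$$
\mathbb Eh(m+BZ)\le\min\Big\{1,\ \frac{\operatorname{vol}S}{|\det B|},\ \frac{\operatorname{diam}\mathcal A}{\|B\|}\Big\}.
\tag{3}
$$

Consider a superlevel set $\{\Phi\ge c\}$ with $c>0$. The first two bounds in (3) keep $|\det B|$ away from $0$ and $\infty$. Hence $\mathbb Eh(m+BZ)$ is bounded below, and the third bound controls $\|B\|$. Since $h$ has bounded support, $m$ is then bounded too. So the superlevel set is compact, and $\Phi$ has a maximizer $(m,B)$.

Let $\nu$ be the law of $m+BZ$, and put $q=\int h\,d\nu$.

**Step 2: the bound $q\ge1/25$.** By concavity, $h\ge3/16$ on $S'=(a_0+S)/2$. Let $\mathbb B$ be the open unit ball. By Lemma 6, $S'$ contains an ellipsoid $m_0+M\mathbb B$ with

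$$
2^{-d}\operatorname{vol}S=\operatorname{vol}S'\le(2d)^d|\det M| .
$$

Put $B_0=M/(2\sqrt d)$, so that $|\det B_0|\ge(4d)^{-3d/2}\operatorname{vol}S$. Since $\Pr(\|Z\|<2\sqrt d)\ge3/4$, we have $\mathbb Eh(m_0+B_0Z)\ge1/8$. Thus

$$
\Phi(m,B)\ge\Phi(m_0,B_0)\ge\tfrac18e^{-3/8}(\operatorname{vol}S)^\alpha\ge\tfrac1{12}(\operatorname{vol}S)^\alpha .
$$

By (3), we also have $\Phi(m,B)\le(\operatorname{vol}S)^\alpha q^{1-\alpha}$. Hence $q\ge12^{-5/4}\ge1/25$.

**Step 3: stationarity.** Change coordinates so that $m=0$ and $B=I$. From now on, expectations and $L^2$ norms are taken under $N(0,I_d)$.

For a unit vector $u$, differentiate $\Phi(tu,I)$ and $\Phi(0,I+tuu^\top)$ at $t=0$, letting the derivative act on the Gaussian density. This gives

$$
\mathbb E[h\,\langle Z,u\rangle]=0,\qquad
\mathbb E[h\,(\langle Z,u\rangle^2-1)]=-\alpha q,\qquad
\mathbb E[h\,(d-\|Z\|^2)]=\alpha dq.
\tag{4}
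$$

The third identity follows from the second by summing over an orthonormal basis. The first says that the measure $h\,d\nu$ has barycenter $0$. Since $S$ is convex, $0\in S$.

**Step 4: two consequences of convexity.** Fix a convex $f$ and a point $w\in\mathcal A$ with $f(w)\le\mu-\Delta$. Let $k=\psi(f)$ on $\mathcal A$, and $k=0$ elsewhere. We must bound $\eta=\|k-h\|_{L^2}$ from below.

Let $t\in[0,1]$. If $k(z)>0$, convexity of $f$ gives $k((1-t)z+tw)\ge(1-t)k(z)+t$. Consequently, for every $z$,

$$
k((1-t)z+tw)-k(z)\ge t\,k(z)(1-k(z)).
$$

Similarly, $0\in S$ and concavity on $S$ give $h((1-t)z)-h(z)\ge-t\,h(z)$ for every $z$.

Multiply these inequalities by a bounded Lipschitz function $\varphi\ge0$, take expectations, divide by $t$, and let $t\downarrow0$. Lemma 3 yields

$$
\mathbb E[k\,\mathcal D_w\varphi]\ge\mathbb E[\varphi\,k(1-k)],
\qquad
\mathbb E[h\,\mathcal D_0\varphi]\ge-\mathbb E[\varphi h],
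\tag{5}
$$

where

$$
\mathcal D_w\varphi(z)=\varphi(z)\big(d-\|z\|^2+\langle z,w\rangle\big)+\langle\nabla\varphi(z),z-w\rangle .
$$

Rotate coordinates so that $w=Re_1$ with $R\ge0$. Put $R_0=12b/\alpha$, which is at least $60d$.

**Step 5: the case $R\le R_0$.** Take $\varphi=1$. Then $\mathcal D_w\varphi=d-\|z\|^2+Rz_1$ has $L^2$ norm $\sqrt{2d+R^2}$. By (4) and Cauchy–Schwarz,

$$
\mathbb E[k\,\mathcal D_w\varphi]\le\alpha dq+\eta\sqrt{2d+R^2}.
$$

The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, and $h\le1/2$. Hence $\mathbb E[k(1-k)]\ge q/2-\eta$. The first inequality in (5) now gives

$$
\frac q4\le\eta\big(1+\sqrt{2d+R^2}\big)\le2R_0\eta .
$$

Thus $\eta\ge\alpha q/(96b)$.

**Step 6: the case $R>R_0$.** Take $\varphi(z)=b+\max\{-b,\min\{z_1,b\}\}$, which lies in $[0,2b]$. Write

$$
\mathcal D_w\varphi=R\chi+\mathcal D_0\varphi,
\qquad
\chi=z_1\varphi-\partial_1\varphi .
$$

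Almost everywhere, $\chi\le bz_1+z_1^2-1+\mathbf 1\{|z_1|\ge b\}$. By (4) and $0\le h\le1/2$,

$$
\mathbb E[h\chi]\le-\alpha q+e^{-b^2/2}=-\alpha q+\frac\alpha{50}\le-\frac{\alpha q}2 .
$$

Next, apply the second inequality in (5) to the nonnegative function $2b-\varphi$. Together with (4), it gives

$$
\mathbb E[h\,\mathcal D_0\varphi]
=2b\alpha dq-\mathbb E[h\,\mathcal D_0(2b-\varphi)]
\le2bq(\alpha d+1)\le3bq\le\frac{R\alpha q}4 .
$$

Therefore $\mathbb E[h\,\mathcal D_w\varphi]\le-R\alpha q/4$, whereas $\mathbb E[k\,\mathcal D_w\varphi]\ge0$ by (5). We also have

$$
\|\mathcal D_w\varphi\|_{L^2}\le R(2b+1)+2b\sqrt{2d}+1\le4bR .
$$

Cauchy–Schwarz gives $\eta\ge\alpha q/(16b)$.

In both cases, $q\ge1/25$ implies $\eta\ge\alpha/(2400b)=G_d^{-1/2}$. ∎

### B.2 Proof of Theorem 3

If $\mathcal A$ is a single point $a$, take $p$ to be the point mass at $a$. Then $\mu-f(a)\le2\sqrt{\mu H_p(f,g)}\le\varepsilon\mu+H_p(f,g)/\varepsilon$, which proves (1). Otherwise, pass to the affine hull of $\mathcal A$. Since $G_d$ increases with $d$, we may assume that $\mathcal A$ has nonempty interior.

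**The distribution.** Fix $g$ with $\mu=\inf g>0$. Let $J=\lceil\log_2(1/\varepsilon)\rceil$, and put $\Delta_j=2^j\varepsilon\mu\le\mu$ for $0\le j<J$. Let $\psi_j$ and $\nu_j$ be given by Lemma 1 with $\Delta=\Delta_j$. Define

$$
\theta_j(a)=\frac{2\Delta_j}{\max\{2\Delta_j,\ g(a)-\mu\}}\quad\text{on }\mathcal A,
\qquad \theta_j=0\quad\text{elsewhere}.
$$

The measure $\sum_j\frac{2^{-j}}{4J}\theta_j\,d\nu_j$ has mass at most $1$. Complete it to a distribution $p$ by placing the remaining mass on an action where $g\le(1+\varepsilon/2)\mu$. Since $\theta_j\cdot(g-\mu)\le2\Delta_j$,

$$
\mathbb E_pg-\mu\le\sum_{j<J}\frac{2^{-j}}{4J}\,2\Delta_j+\frac{\varepsilon\mu}2=\varepsilon\mu .
$$

**A pointwise inequality.** We claim that, on $\mathcal A$,

$$
\theta_j\cdot(\sqrt f-\sqrt g)^2\ge\frac{\Delta_j^2}{12\mu}\big(\psi_j(f)-\psi_j(g)\big)^2 .
\tag{6}
$$

Where $g\le\mu+2\Delta_j$, we have $\theta_j=1$. There (6) holds because $u\mapsto\psi_j(u^2)$ is $(\sqrt{2\mu}/\Delta_j)$-Lipschitz.

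Where $g>\mu+2\Delta_j$, the right side vanishes unless $f<\mu+\Delta_j$. In that case $g-f\ge(g-\mu)/2$, and so

$$
\theta_j\cdot(\sqrt f-\sqrt g)^2
\ge\frac{2\Delta_j}{g-\mu}\cdot\frac{(g-\mu)^2}{16g}
=\frac{\Delta_j}8\Big(1-\frac\mu g\Big)
\ge\frac{\Delta_j^2}{4(\mu+2\Delta_j)}
\ge\frac{\Delta_j^2}{12\mu}.
$$

Since $\psi_j$ takes values in $[0,1]$, this proves (6).

**Conclusion.** Suppose that $\Delta=\mu-f(a)>\varepsilon\mu$. As $\Delta\le\mu$, some $j<J$ satisfies $\Delta_j\le\Delta\le2\Delta_j$. Lemma 1 and (6) give

$$
H_p(f,g)\ge\frac{2^{-j}}{4J}\cdot\frac{\Delta_j^2}{12\mu G_d}
=\frac{\varepsilon\Delta_j}{48JG_d}
\ge\frac{\varepsilon\Delta}{96JG_d}.
$$

This proves (1). ∎

### B.3 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** For linear losses and known $L$, use Theorems 1 and 2 with $\varepsilon=\min\{1/5,\sqrt{d\Lambda/L}\}$.

For unknown $L^\star$, restart Algorithm 1 in epochs $j=0,1,\dots$, using $\varepsilon_j=2^{-j}/60$. Let $\Gamma_j$ be the corresponding constant from Theorem 2 or 3, and put

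$$
\delta_j=\frac{\delta}{2(j+1)^2},\qquad
\Lambda_j=\log\frac{2|\Pi|}{\delta_j},\qquad
C_j=\frac{\Gamma_j\Lambda_j}{\varepsilon_j^2}.
$$

End epoch $j$ as soon as the learner's loss within it reaches $C_j$. With probability at least $1-\delta$, Theorem 1 holds at all times in all epochs. We work on this event.

The learner loses at most $C_j+1\le2C_j$ in epoch $j$. Against a policy that loses more than this, its regret in the epoch is negative. Against any other policy, Theorem 1 bounds the regret by

$$
14\varepsilon_jC_j+16\varepsilon_jC_j=30\varepsilon_jC_j .
$$

The quantities $\varepsilon_jC_j$ at least double with $j$. If round $T$ lies in epoch $n$, the total regret is therefore at most $60\varepsilon_nC_n$. For $n=0$, this is $O(\Gamma_0\Lambda)$.

For $n\ge1$, epoch $n-1$ was completed, so every policy lost at least $(1-30\varepsilon_{n-1})C_{n-1}\ge C_{n-1}/2$ during it. Hence $4^{n-1}\le C_{n-1}\le2L^\star$, and $n=O(\log(L^\star+2))$. Consecutive values of $\Gamma_j$ and $\Lambda_j$ differ by bounded factors, so

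$$
\varepsilon_nC_n=O(\varepsilon_{n-1}C_{n-1})
=O\big(\sqrt{\Gamma_{n-1}\Lambda_{n-1}L^\star}\big).
$$

Finally, $\Lambda_{n-1}=O(\Lambda^\star)$. We have $\Gamma_{n-1}=9d$ for linear losses, and $\Gamma_{n-1}=O(G_d\log(L^\star+2))$ for convex losses. ∎

**Proof of Corollary 1.** For finite $\mathcal A$, use the constant policies.

For convex $\mathcal A$, pass to its affine hull. By Lemma 6, we may assume that $\overline{\mathbb B}\subseteq\mathcal A\subseteq d\,\overline{\mathbb B}$. Let $\Pi$ consist of the constant policies from a $(1/T)$-net of $\mathcal A$ of size at most $(3dT)^d$.

For any $a\in\mathcal A$, some net point $c$ is within $1/T$ of $(1-1/T)a$. Thus $c=(1-1/T)a+u/T$ with $u\in\mathcal A$. Convexity gives $\ell_t(c)\le\ell_t(a)+1/T$, so the best policy loses at most $L^\star+1$. Now apply Theorem 4 with $\log|\Pi|\le d\log(3dT)$. ∎

## Appendix C. Lower bound

The following bound uses the standard product construction (see Seldin and Lugosi, 2016).

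**Theorem 6.** *Let $N\ge d\ge2$, $L\ge0$, and $n=\lfloor\log N/\log d\rfloor$. For every learner, there is a linear instance with $|\Pi|\le N$ and $L^\star\le L$ on which the expected regret is $\Omega(\sqrt{dLn}+dn)$.*

*Proof.* Use $n$ contexts, the actions $e_1,\dots,e_d$, and all $d^n$ policies.

Suppose $L<dn$. In each context, give one uniformly random action loss $0$ and all others loss $1$. Present each context $d$ times. Then $L^\star=0$. The learner misses the good action in all of its first $i$ attempts with probability at least $1-i/d$. Its expected loss is therefore at least $n(d-1)/2$, which proves the claim in this case.

Suppose $L\ge dn$. Present each context $\lfloor L/n\rfloor\ge d$ times, so that $L^\star\le L$. Auer et al. (2002, Theorem 5.1) give a distribution over $d$-armed instances with $m\ge d$ rounds that forces expected regret $\sqrt{dm}/20$. Use an independent copy in each context. The regrets add, giving $\Omega(\sqrt{dLn})$. ∎

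## Appendix D. Technical lemmas

**Lemma 3.** *Let $k:\mathbb R^d\to\mathbb R$ be bounded and Lebesgue measurable, with bounded support. Let $\varphi$ be bounded and Lipschitz, and let $Z\sim N(0,I_d)$. For every $w\in\mathbb R^d$,*

$$
\frac{d}{dt}\Big|_{t=0}\mathbb E\big[\varphi(Z)\,k((1-t)Z+tw)\big]=\mathbb E\big[k(Z)\,\mathcal D_w\varphi(Z)\big].
$$

*Proof.* Let $\varrho$ be the standard Gaussian density. By a change of variables, the expectation on the left equals

$$
\int k(y)\,(1-t)^{-d}\,(\varphi\varrho)\Big(\frac{y-tw}{1-t}\Big)\,dy .
$$

The function $\varphi\varrho$ is Lipschitz, and hence differentiable almost everywhere. Since $k$ is bounded with bounded support, dominated convergence permits differentiation under the integral. The derivative at $t=0$ is

$$
\int k(y)\big[d\,\varphi(y)\varrho(y)+\langle\nabla(\varphi\varrho)(y),y-w\rangle\big]\,dy .
$$

Substituting $\nabla\varrho(y)=-y\varrho(y)$ gives the claim. ∎

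The remaining statements are classical.

**Lemma 4 (Kneser's minimax theorem).** *Let $\mathcal X$ and $\mathcal Y$ be convex sets, with $\mathcal Y$ compact. If $U:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_x\max_yU(x,y)=\max_y\inf_xU(x,y)$.*

**Lemma 5 (Kiefer–Wolfowitz).** *If a compact set $\mathcal V$ spans $\mathbb R^d$, there is a finitely supported distribution $w$ on $\mathcal V$ such that $\Sigma=\mathbb E_{v\sim w}vv^\top$ is invertible and $v^\top\Sigma^{-1}v\le d$ for all $v\in\mathcal V$.*

**Lemma 6 (John).** *Every compact convex set $\mathcal K\subset\mathbb R^d$ with nonempty interior satisfies $m+M\overline{\mathbb B}\subseteq\mathcal K\subseteq m+dM\overline{\mathbb B}$ for some point $m$ and invertible matrix $M$.*

**Lemma 7 (Ville).** *A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.*
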